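# Contractive neural network models of unknown nonlinear systems: a converse theorem with optimal dimension-free loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the converse of a common argument in learning-based control. If an unknown system is uniformly close to a contractive Neural Ordinary Differential Equation (NODE), then its trajectories approach one another up to a radius determined by the model. Conversely, suppose that a system contracts Euclidean distances at rate $\lambda$ down to a radius $r$ on the $r$-neighborhood of a compact convex set. Suppose also that it has stiffness $\kappa$, in a sense that covers Lipschitz dynamics and steep terms of bounded size. It is shown that some softplus NODE satisfying the incremental sector LMI certifies a radius of at most $7\sqrt\kappa\,r$. The main result is that, among bounds valid in all dimensions, this is optimal up to a constant factor for all contractive models on the same state space, whatever their architecture or contraction metric. The systems that prove this have very large dimension. In terms of their Lipschitz constant $L$, they force a loss of order at least $(L/\lambda)^{1/4}$. The loss is unbounded already in dimension five. For feedback design with a constant input matrix and a constant metric, there is no loss when at most one direction is unactuated, and the worst-case loss has order $\sqrt\kappa$ otherwise. Two analytic examples illustrate the results.

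## I. Introduction

Neural networks (NNs) approximate continuous vector fields uniformly on compact sets [1], so an unknown system can be studied through a learned model. Yin, De Persis, Jayawardhana and Sánchez Escalonilla Plaza [2] certify the contractivity of a NODE model by a linear matrix inequality (LMI). They conclude that the true state converges to a ball around the unknown equilibrium. Its radius is $2c\epsilon/\alpha$, where $\epsilon$ is the model error, and $c$ and $\alpha$ are the overshoot and rate of the model. The true system need not be contractive, in which case $\epsilon$ may have to stay positive however good the data are. Two questions then arise: 1. If the true system contracts down to a radius $r$, does some contractive NODE certify a comparable radius? 2. If not, is the loss caused by the network and the quadratic Lyapunov function, or by the use of a contractive model as such?

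Contraction analysis [3] offers many certificates. These include matrix measures of non-Euclidean norms [4], state-dependent Finsler metrics [5], and general incremental Lyapunov functions [6]. Uniform certificates of these kinds give robustness to bounded model errors, which underlies their use in learning-based control [7]. The conclusion of [2] proposes going beyond quadratic Lyapunov functions. An answer to the second question must therefore apply to all certificates at once.

Two lines of recent work connect NNs with these questions. The first constructs or verifies contractive networks [8], [9], [10]. In [11], a certificate is transferred from a surrogate to the true system when both the residual and its Jacobian are small. The second line concerns expressive power. Goujon [12] and Murari, Furuya and Schönlieb [13] prove that spectrally constrained networks are dense in the vector-valued nonexpansive maps. These theorems apply when the target already has the property to be certified. Our hypothesis is weaker, and is a form of approximate monotonicity [14]. For scalar functions, approximate monotonicity is known to imply closeness to a monotone function [15]. Static approximation results cannot answer the second question, since a contractive vector field need not be monotone in any constant metric. To the best of our knowledge, no lower bound covering all contractive models has been given.

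In this paper, we answer both questions in terms of a stiffness parameter $\kappa$. The system is assumed to contract Euclidean distances down to $r$ on the $r$-neighborhood of a compact convex set. Classical extension arguments, combined with [12], give a softplus NODE that satisfies the LMI of [2] and certifies $7\sqrt\kappa\,r$. Our main result is a matching lower bound, in a dimension that depends on $\kappa$, for every contractive model on the same state space. Thus, in the dimension-free worst case, no choice of architecture or metric improves on the LMI by more than a constant factor. The proof uses a packing argument that runs backward along the flow of the model. A separate topological argument shows that the loss is unbounded in dimension five. For controllers certified in a constant metric, we show that the worst-case loss is decided by the number of unactuated directions.

Section II formulates the problem and collects two approximation lemmas. Section III contains the main results, first for autonomous systems and then for controller design. Section IV gives examples, and Section V concludes.

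## II. Preliminaries and problem formulation

*Notation.* The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\mathbb B$ is the closed unit ball. The map $\operatorname{sat}_\rho$ is the Euclidean projection onto $\rho\mathbb B$. It is monotone and nonexpansive. The pseudoinverse of $g$ is $g^+$. For two points $x,x'$, we write $\Delta x=x-x'$, $\Delta f=f(x)-f(x')$ and $d=|\Delta x|$. Increments of a time-varying field are taken at equal times. We identify $\mathbb R^2$ with $\mathbb C$.

Consider the system
$$\dot x=f(x)+gu,\qquad x\in\mathbb R^n, \tag{1}$$
with unknown continuous drift $f$ and constant input matrix $g$. Let $\mathcal C$ be a compact convex set.

**Definition 2.1 (Contractive model).** A locally Lipschitz field $F$ is a *contractive model* if it has a forward invariant set containing $\mathcal C$ on which its flow $\Phi_t$ exists for all $t\ge0$ and satisfies
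$$|\Phi_t(x)-\Phi_t(x')|\le ce^{-\alpha t}|x-x'| \tag{2}$$
for some $c\ge1$ and $\alpha>0$. Its *error* and *certified radius* are
$$\epsilon=\max_{\mathcal C}|f-F|,\qquad R=\frac{2c\epsilon}{\alpha}.$$

Inequality (2) is the definition of contractivity in [2], and it refers to no metric. Our lower bounds on $R$ hold for every pair $(c,\alpha)$ satisfying (2). The meaning of $R$ comes from the standard converse Lyapunov construction (cf. [6]).

**Fact 2.2.** *Any two solutions of $\dot x=f(x)$ that remain in $\mathcal C$ satisfy $|\Delta x(t)|\le ce^{-\alpha t}|\Delta x(0)|+R$.*

*Proof.* The metric $\varrho(x,x')=\sup_{t\ge0}e^{\alpha t}|\Phi_t(x)-\Phi_t(x')|$ satisfies $d\le\varrho\le cd$ and decays at rate $\alpha$ along $\Phi_t$. In time $\tau$, a true solution departs from the model solution by at most $\epsilon\tau+o(\tau)$. Hence $D^+\varrho\le-\alpha\varrho+2c\epsilon$ along true solutions, and the comparison lemma applies. $\square$

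The NODE models of [2] have the form
$$F(x)=Ax+W^{k+1}w^k+b^{k+1},\qquad w^0=x,\quad w^i=\phi(W^iw^{i-1}+b^i). \tag{3}$$
We use the softplus activation $\log(1+e^t)$, which is incrementally sector bounded by $[0,1]$. The controller of [2] reuses the hidden layers and cancels the nonlinearity in the least squares sense:
$$u=Hx+W_uw^k,\qquad W_u=-g^+W^{k+1}. \tag{4}$$
Written as a quadratic form, the condition of [2, Thms. 3.4 and 3.14] requires
$$\begin{aligned}&\xi_0^\top\big[(A+gH)^\top P+P(A+gH)+\gamma P\big]\xi_0+2\xi_0^\top P(W^{k+1}+gW_u)\xi_k\\&\qquad+2\sum_{i=1}^k\xi_i^\top(W^i\xi_{i-1}-\xi_i)\le0\qquad\text{for all }\xi_0,\dots,\xi_k,\end{aligned} \tag{5}$$
with $0<\underline pI\le P\le\overline pI$. The autonomous case is $g=0$. Under (5), the closed-loop model satisfies (2) on $\mathbb R^n$ with $c=\sqrt{\overline p/\underline p}$ and $\alpha=\gamma/2$. Thus $R=(4\epsilon/\gamma)\sqrt{\overline p/\underline p}$, which is the radius of [2, Prop. 3.8].

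**Definition 2.3 (Practical contraction and stiffness).** Let $\lambda,r>0$ and $\mathcal D=\mathcal C+r\mathbb B$. The field $f$ is *$(\lambda,r)$-practically contractive* if
$$\langle\Delta f,\Delta x\rangle\le-\lambda d\,(d-r)\qquad\text{on }\mathcal D. \tag{6}$$
It has *stiffness at most* $\kappa\ge1$ if, in addition,
$$\langle\Delta f,\Delta x\rangle\ge-\lambda d\,(\kappa d+\sqrt\kappa\,r)\qquad\text{on }\mathcal D. \tag{7}$$

Condition (6) gives $|\Delta x(t)|\le e^{-\lambda t}|\Delta x(0)|+r$ for solutions that remain in $\mathcal D$. A model satisfying (5) with $g=0$ and $P=pI$ implies (6) on $\mathcal C$, with $\lambda=\alpha$ and $r=R$.

If $|\Delta f|\le Ld+\mu$, then (7) holds with $\kappa=\max\{1,L/\lambda,\mu^2/(\lambda r)^2\}$. This covers Lipschitz fields and also steep terms of bounded size, such as regularized dry friction.

The problem is to determine how small the *loss* $R/r$ can be made under (6) and (7). We need two lemmas for the upper bounds. The first uses the classical method of approximation by Lipschitz extension [16, Ch. 2], together with Minty's correspondence [17, Ch. 23]. Its scalar case is known [15].

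**Lemma 2.4.** *Let $\mathcal K\subset\mathbb R^\nu$ be compact. Let $f$ be continuous and satisfy the inequalities (6) and (7) on $\mathcal K'=\mathcal K+\frac34r\mathbb B$. For every $\delta>0$ there is a smooth field $F$ on $\mathbb R^\nu$ such that*
$$\langle\Delta F,\Delta x\rangle\le-\tfrac23\lambda d^2,\qquad \max_{\mathcal K}|F-f|\le\tfrac94\lambda r\sqrt\kappa+\delta.$$
*If $\nu=1$, then (6) alone gives such a field with rate $\lambda$ in place of $\frac23\lambda$ and with error at most $\lambda r/2+\delta$.*

*Proof.* Put $\psi(x)=-f(x)-\frac23\lambda x$ and $\beta=\frac34\lambda r^2$. By (6), $\langle\Delta\psi,\Delta x\rangle\ge-\beta$. Let $(\mathbf 1_x)$ be the standard basis of $\ell^2(\mathcal K')$. The map
$$\big(x+\psi(x),\sqrt{2\beta}\,\mathbf 1_x\big)\longmapsto x-\psi(x)$$
is then nonexpansive. By Kirszbraun's theorem, it has a nonexpansive extension to $\mathbb R^\nu\oplus\ell^2(\mathcal K')$. Let $T$ be the restriction of this extension to $\mathbb R^\nu\oplus\{0\}$.

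The pairs $\frac12(a+Ta,\,a-Ta)$, $a\in\mathbb R^\nu$, form a maximal monotone operator $U$. Expanding $|Ta-x+\psi(x)|^2\le|a-x-\psi(x)|^2+2\beta$ gives
$$\langle x'-x,\,p'-\psi(x)\rangle\ge-\beta/2\qquad\text{for }(x',p')\in U,\ x\in\mathcal K'. \tag{8}$$

The Yosida approximation $U_t$ is monotone and Lipschitz on $\mathbb R^\nu$. For $x_0\in\mathcal K$, put $p_t=U_t(x_0)$ and $x_t=x_0-tp_t$, so that $(x_t,p_t)\in U$. Let $\rho=r/(2\sqrt\kappa)$.

If $p_t\ne0$, taking $x=x_0+\rho p_t/|p_t|$ in (8) gives $|p_t|\le\max|\psi|+\beta/(2\rho)$. Hence $x_t\to x_0$ uniformly as $t\to0$. For small $t$, we may take $x=x_t+\rho v$ with any unit vector $v$. Then (8) and (7) give
$$\langle v,p_t-\psi(x_t)\rangle\le\frac\beta{2\rho}+\lambda(\kappa\rho+\sqrt\kappa\,r)=\tfrac94\lambda r\sqrt\kappa.$$
By uniform continuity, a fine mollification of $-U_t(x)-\frac23\lambda x$ has the required properties for small $t$.

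If $\nu=1$, put $\psi=-f-\lambda x$. Then $\psi(x')\le\psi(x)+\lambda r$ for $x'\le x$. The nondecreasing function $U(x)=\sup_{x'\le x}\psi(x')-\lambda r/2$ is therefore within $\lambda r/2$ of $\psi$. Extend it monotonically to $\mathbb R$ and mollify $-U-\lambda x$. $\square$

The second lemma uses the following result [12, Thm. 1]. Every nonexpansive map from a compact subset of a Euclidean space to a Euclidean space is a uniform limit of ReLU networks whose weight matrices have spectral norm at most one. Width and depth are unrestricted.

**Lemma 2.5.** *Let $F$ be smooth, and suppose that $v^\top DF(x)v\le-\alpha|v|^2$ for $x\in\mathcal C$ and $v\in\ker g^\top$. Let $0<\gamma<2\alpha$. Then $F$ is a uniform limit on $\mathcal C$ of softplus NODEs (3), each of which satisfies (5) with a controller (4) and some $P=pI$.*

*Proof.* Let $\Pi=I-gg^+$ and $q=1-\tau\gamma/2$. On $\mathcal C$,
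$$\|\Pi(I+\tau DF)\|^2\le1-2\tau\alpha+O(\tau^2)<q^2$$
for small $\tau>0$. For small $\theta>0$, the map $T=\Pi(x+\tau F)+\theta(I-\Pi)F$ is thus $q$-Lipschitz on $\mathcal C$. Moreover,
$$F=-\Pi x/\tau+\big(\Pi/\tau+(I-\Pi)/\theta\big)T.$$

Approximate $T/q$ by a network from [12]. We may assume $k\ge2$, since shifted ReLUs represent the identity on compact sets. Multiply the first weight matrix and all hidden biases by $m$, divide the last weight matrix by $m$, and replace ReLU by softplus. As $m\to\infty$, the resulting network converges uniformly to the original one.

This gives a NODE close to $F$ with
$$A=-\Pi/\tau,\qquad\|W^1\|\le m,\qquad\|W^i\|\le1\ \ (2\le i\le k),\qquad\|\Pi W^{k+1}\|\le\frac q{\tau m}.$$
Choose $H=-g^+/\tau$ and $p=\tau m^2/q$. Then $A+gH=-I/\tau$ and $W^{k+1}+gW_u=\Pi W^{k+1}$. Since $2\xi_i^\top(W^i\xi_{i-1}-\xi_i)\le|W^i\xi_{i-1}|^2-|\xi_i|^2$, the left side of (5) is at most
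$$-2m^2|\xi_0|^2+2m|\xi_0||\xi_k|+m^2|\xi_0|^2-|\xi_k|^2=-(m|\xi_0|-|\xi_k|)^2.\qquad\square$$

## III. Main result

We first bound the loss for autonomous systems from above and below. We then turn to the controller (4).

### A. Contractive models of the autonomous system

**Theorem 3.1.** *Suppose that $f$ is $(\lambda,r)$-practically contractive with stiffness at most $\kappa$. Then some softplus NODE satisfies (5) with $g=0$ and $P=pI$, and has $R\le7\sqrt\kappa\,r$.*

*Proof.* Apply Lemma 2.4 with $\mathcal K=\mathcal C$, and then Lemma 2.5. As the approximation tolerances tend to zero and $\gamma\to\frac43\lambda$, the resulting bound on $4\epsilon/\gamma$ tends to $\frac{27}4\sqrt\kappa\,r$. $\square$

Our lower bounds start from time-varying fields. The next definition and lemma convert these into autonomous systems.

**Definition 3.2.** Let $M,E\ge1$. An *$(M,E)$-flow* for a field $h(t,y)$ on $Y\mathbb B$ is a family of $M$-Lipschitz maps
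$$\Psi_{t,t'}:\mathcal Y_t\to\mathcal Y_{t'},\qquad0\le t\le t'\le1,\qquad\mathcal Y_t\supseteq Y\mathbb B,$$
with $\Psi_{t,t}=\mathrm{id}$ and $\Psi_{t',t''}\circ\Psi_{t,t'}=\Psi_{t,t''}$, whose trajectories are $C^1$ and satisfy $|\dot y-h(t,y)|\le E$.

**Lemma 3.3.** *Let $K,Y\ge1$. Let $h:\mathbb R\times\mathbb R^m\to\mathbb R^m$ be locally Lipschitz, vanish for $t\notin[0,1]$, and satisfy*
$$\langle\Delta h,\Delta y\rangle\le|\Delta y|. \tag{9}$$
*Suppose that $h$ has no $(M,E)$-flow on $Y\mathbb B$ with $ME\le K$. Then there are a field $f$ on $\mathbb R^{m+1}$ and a compact convex forward invariant set $\mathcal C$ such that:*

1. *$f$ is $(\frac12,10)$-practically contractive;*
2. *every bound $|\Delta h|\le L|\Delta y|+\mu$ implies $|\Delta f|\le(L+4)d+\mu$ on $\mathcal D$;*
3. *every contractive model of $f$ has $R\ge K/36$.*

*Proof.* We add a clock coordinate $s$ with a large range $S$. Let $\varphi$ be the odd piecewise linear function with $\varphi(0)=0$, $\varphi(1)=2$ and $\varphi(s)=0$ for $s\ge2$. For $s\in[S/e,S]$, put
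$$\hat h(s,y)=e^{-t}h(t,e^ty),\qquad t=\log(S/s),$$
and put $\hat h=0$ for all other $s$. Define
$$f(s,y)=\big(-s+\varphi(s),\,-y+\hat h(s,y)\big),\qquad\mathcal C=[-S,S]\times Y'\mathbb B,$$
where $Y'=Y+K+2+\max_t|h(t,0)|$.

For large $S$, the field $\hat h$ is $1$-Lipschitz in $s$ on $\mathcal D=\mathcal C+10\mathbb B$. This gives item 2. It also gives
$$\langle\Delta f,\Delta x\rangle\le-d^2+4|\Delta s|+|\Delta y|+|\Delta s||\Delta y|\le-\tfrac12d^2+5d,$$
which is item 1. On each face of $\mathcal C$, the inward component of $f$ exceeds $K$. So $\mathcal C$ is forward invariant for $f$ and for every model with $\epsilon\le K$.

Suppose that a contractive model $F=(F_s,F_y)$ has $R<K/36$. If $\epsilon<1$, then $\mathcal C\cap\{s\ge1\}$ and $\mathcal C\cap\{s\le-1\}$ are both invariant for $F$, which contradicts (2). Hence $\epsilon\ge1$, and so $c\le\alpha R/2$.

Apply Fact 2.2 at time $\frac12\log S$ to the true solutions from $(S,0)$ and $(0,0)$. This gives
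$$\sqrt S\le R\,\tfrac\alpha2S^{1-\alpha/2}+R.$$
If $\alpha\ge2$, the right side is at most $2R$, which is impossible for large $S$. Thus $\alpha<2$ and $c\epsilon<K/36$.

On the part of $\mathcal C$ where $s\ge S/e$, we have $F_s\le-S/e+K$, while $|F_y|$ is bounded independently of $S$. Use $t=\log(S/s)$ as the independent variable along the model. Then $dy/dt=-sF_y/F_s$. For large $S$, this is within $\epsilon+1\le2\epsilon$ of $-y+\hat h$.

Take two model trajectories that start on the same level of $s$, at distance $d$. When the first of them reaches a given later level, they are within $cd$ of each other by (2). The second reaches that level within a further time $cd/(S/e-K)$, during which its $y$-component moves by at most $cd$ for large $S$. So the maps between levels are $2c$-Lipschitz.

In the variable $e^ty$, these maps form a $(6c,6\epsilon)$-flow for $h$ on $Y\mathbb B$. This contradicts the hypothesis. All requirements on $S$ depend only on $h$, $K$ and $Y$. $\square$

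#### 1) High-dimensional case

The following theorem shows that Theorem 3.1 has the optimal dimension-free order.

**Theorem 3.4.** *There are absolute constants $c_0,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ there are a dimension $n$, a field $f$ on $\mathbb R^n$, and a compact convex forward invariant set $\mathcal C$ such that $f$ is $(\lambda,r)$-practically contractive with stiffness at most $\kappa$, where $(\lambda,r)=(\frac12,10)$, and every contractive model of $f$ has*
$$R\ge c_0\sqrt\kappa\,r.$$
*The field $f$ is $\lambda\kappa^2$-Lipschitz on $\mathcal D$.*

The system runs through $J$ stages. In each stage, a label stored in the state selects a nonlinear function, this function drives the coordinates that are not yet frozen, and the label is erased. A model has almost no access to erased labels. We can therefore choose the labels in reverse order, each in response to the behavior of the model at later times.

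*Proof.* Let $\kappa_0=32\cdot10^{10}$, and put
$$J=\lfloor\kappa/32\rfloor,\qquad K=10^{-5}\sqrt J,\qquad\Lambda=20K/J,\qquad t_j=j/J.$$

**Step 1: State space.** The state $y$ consists of data $a=(a_1,\dots,a_J)\in\mathbb R^J$ and vector labels $\ell^1,\dots,\ell^J$. During stage $j$, which is the interval $[t_{j-1},t_j]$, we split it as
$$z=(a_1,\dots,a_{j-1}),\qquad v=(a_j,\dots,a_J,\ell^{j+1},\dots,\ell^J)\in V_j,\qquad\ell^{\le j}=(\ell^1,\dots,\ell^j).$$
The label spaces are defined in the order $j=J,\dots,1$. Call a function $b:\mathbb R^{j-1}\to V_j$ *admissible* if
$$|b|\le\Lambda,\qquad|\Delta b|\le|\Delta z|,\qquad|\Delta b|^2\le\frac{|\Delta z|}{2J}.$$
By the Arzelà–Ascoli theorem, there is a finite set $\mathcal B_j$ of at least two admissible functions such that every admissible function is within $1/J$ of one of them on $[-3K,3K]^{j-1}$. Let $\ell^j\in\mathbb R^{\mathcal B_j}$, with standard basis $(\mathbf 1_b)$.

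Let $\chi_b(\ell)$ be the number $(\ell_b-\max_{b'\ne b}|\ell_{b'}|)/\Lambda$ clipped to $[0,1]$, and set
$$B_j(z,\ell)=\sum_{b\in\mathcal B_j}\chi_b(\ell)\,b(z).$$
Each $\chi_b$ is $(\sqrt2/\Lambda)$-Lipschitz, and at most one of them is nonzero at any point. Hence
$$|\Delta B_j|\le\min\Big\{|\Delta z|,\sqrt{|\Delta z|/(2J)}\Big\}+\sqrt2\,|\Delta\ell|. \tag{10}$$

**Step 2: Vector field.** Let $\sigma_j$ be the tent function of integral one on the first half of stage $j$, so that $\sigma_j\le4J$. For $j<J$, choose a Lipschitz function $\pi_j:\mathbb R\to[0,1]$ that equals one on the last quarter of stage $j$ and is supported between the midpoints of stages $j$ and $j+1$.

The field $h$ is the sum over $j$ of the following two fields, in which components that are not shown are zero:
$$\dot v=\sigma_j(t)\big(-v+B_j(z,\ell^j)\big),\qquad\dot\ell^j=-\sigma_j(t)\,\ell^j, \tag{11}$$
$$\dot\ell^{\le j}=-\pi_j(t)\operatorname{sat}_{\sqrt J}\big(J^2\ell^{\le j}\big)\qquad(j<J). \tag{12}$$
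At any time, at most one field of each type is active. The contribution of (12) to $\langle\Delta h,\Delta y\rangle$ is nonpositive. By (10), the contribution of (11) is at most
$$\sigma_j\Big(\tfrac14|\Delta B_j|^2-|\Delta\ell^j|^2\Big)\le\sigma_j\frac{|\Delta z|}{4J}\le|\Delta y|.$$
Thus (9) holds. We also have
$$|\Delta h|\le12J|\Delta y|+\min\{2\sqrt J,\,J^2|\Delta y|\}. \tag{13}$$

Suppose, for a contradiction, that $h$ has an $(M,E)$-flow $\Psi$ on $4^J\mathbb B$ with $ME\le K$. Write $\eta=E/J$, so that $1/J\le\eta\le\Lambda/20$.

**Step 3: One stage.** Start $\Psi$ at time $t_{j-1}$ from a point of $4^J\mathbb B$ with components $(z,v)$, with $\ell^j=6\Lambda\mathbf 1_b$, and with all earlier labels zero.

During the first half of the stage, $\ell^j$ stays within $\eta$ of a multiple of $\mathbf 1_b$ whose coefficient is at least $6\Lambda/e$. So $\chi_b(\ell^j)=1$ there. Also, $z$ moves by at most $\eta$, and $b$ is $1$-Lipschitz. By variation of constants, the $(z,v)$-component at time $t_j$ is
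$$N_b(z,v)+\xi(z,v),\qquad N_b(z,v)=\big(z,\ e^{-1}v+(1-e^{-1})b(z)\big),\qquad|\xi|\le2\eta. \tag{14}$$
Here $N_b$ is a homeomorphism and $\xi$ is continuous.

Throughout the stage, $|\ell^{\le j}|\le6\Lambda+\eta\le7\Lambda$. Let $j<J$. In the last quarter of the stage, as long as $|\ell^{\le j}|\ge2E/J^2$, we have
$$\frac d{dt}|\ell^{\le j}|\le-\tfrac12\min\{\sqrt J,\,J^2|\ell^{\le j}|\}.$$
The level $2E/J^2$ is therefore reached within time $14\Lambda/\sqrt J+J^{-2}\log J<1/(4J)$, and it is not exceeded again during the stage. Hence
$$|\ell^{\le j}(t_j)|\le2E/J^2. \tag{15}$$

**Step 4: Backward selection.** Let $D=\eta\sqrt J/13$, and let $\Omega_J$ be a maximal $D$-separated subset of $[-E,E]^J$. The unit ball of $\mathbb R^J$ has volume at most $(2\pi e/J)^{J/2}$, so
$$|\Omega_J|\ge\Big(\frac{26J}{\sqrt{2\pi e}}\Big)^J>(6J)^J.$$
For $j=J,\dots,1$, we construct a set $\Omega_j\subseteq\Omega_J$ with $|\Omega_j|>(6J)^j$, and points $y^j_\omega$ for $\omega\in\Omega_j$, with the following properties.

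- (a) The labels $\ell^{\le j}$ of $y_\omega^j$ vanish, and each of its first $j$ data coordinates is within $2(J-j)\eta$ of the corresponding coordinate of $\omega$.
- (b) The block $(a_{j+1},\dots,a_J,\ell^{j+1},\dots,\ell^J)$ of $y_\omega^j$ is within $11\eta$ of a vector that does not depend on $\omega$.
- (c) The data component of $\Psi_{t_j,1}(y^j_\omega)$ is within $2(J-j)ME/J^2$ of $\omega$.

For $j=J$, take $y^J_\omega=(\omega,0)$.

Given the points at level $j$, property (a) places their coordinate $a_j$ in $[-3E,3E]$. Split this interval into $6J$ intervals of length $\eta$, and keep the points in the most populated one. Their index set $\Omega_{j-1}$ has more than $(6J)^{j-1}$ elements. Write $(z_\omega,v_\omega)$ for their components in the splitting of stage $j$. By (b), there is a vector $\bar v$ with $|v_\omega-\bar v|\le12\eta$ for all of them.

For distinct $\omega,\omega'\in\Omega_{j-1}$, property (c) and the Lipschitz bound on $\Psi_{t_j,1}$ give $M|y^j_\omega-y^j_{\omega'}|\ge D-4M\eta$. Since $\sqrt J\ge10^5ME$, it follows that
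$$|z_\omega-z_{\omega'}|\ge\Big(\frac{\sqrt J}{13M}-28\Big)\eta\ge3200E\eta=:d_0. \tag{16}$$
For $j=1$ this is the desired contradiction, because $\Omega_0$ has at least two elements and $z$ ranges over $\mathbb R^0$. It remains to pass from level $j\ge2$ to level $j-1$.

**Step 5: Choice of the label.** Define
$$b^*(z)=\sum_{\omega\in\Omega_{j-1}}\max\Big\{0,\,1-\frac{2|z-z_\omega|}{d_0}\Big\}\frac{v_\omega-\bar v}{1-e^{-1}}.$$
By (16), at most one term is nonzero at any point. So $|b^*|\le20\eta\le\Lambda$, and $b^*$ has Lipschitz constant at most $40\eta/d_0\le1$. Moreover,
$$|\Delta b^*|^2\le40\eta\cdot\frac{40\eta}{d_0}|\Delta z|=\frac{|\Delta z|}{2J}.$$
Thus $b^*$ is admissible. Choose $b\in\mathcal B_j$ within $1/J\le\eta$ of $b^*$ on $[-3K,3K]^{j-1}$.

For each $\omega\in\Omega_{j-1}$, the continuous map
$$\zeta\longmapsto-\xi\big(N_b^{-1}((z_\omega,v_\omega)+\zeta)\big)$$
sends $2\eta\mathbb B$ into itself. By Brouwer's theorem, it has a fixed point $\zeta$. Let $y_\omega^{j-1}$ have components $(z,v)=N_b^{-1}((z_\omega,v_\omega)+\zeta)$, label $\ell^j=6\Lambda\mathbf 1_b$, and earlier labels zero. By (14), its trajectory has $(z,v)$-component exactly $(z_\omega,v_\omega)$ at time $t_j$.

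For every $\zeta\in2\eta\mathbb B$, the point $(z,v)$ satisfies $|z-z_\omega|\le2\eta$. Hence $|b(z)-b^*(z_\omega)|\le3\eta$, and
$$|v-e\bar v|\le2e\eta+3(e-1)\eta\le11\eta.$$
This proves (a) and (b) at level $j-1$.

The point $\Psi_{t_{j-1},t_j}(y_\omega^{j-1})$ differs from $y_\omega^j$ only in the labels $\ell^{\le j}$. If $j=J$, this proves (c). If $j<J$, then (15) shows that their images under $\Psi_{t_j,1}$ differ by at most $2ME/J^2$, which again proves (c).

At each level, the norm of the common vector in (b) increases from $\rho$ to at most $e(\rho+3K)+6\Lambda$. So all initial points used above lie in $4^J\mathbb B$. This completes the induction.

**Step 6: Conclusion.** Lemma 3.3 now gives a system with $\lambda=\frac12$ and $r=10$, all of whose contractive models have
$$R\ge K/36\ge10^{-9}\sqrt\kappa\,r.$$
By (13), $|\Delta f|\le16Jd+2\sqrt J$, which implies (7). Also by (13), $|\Delta f|\le2J^2d\le\lambda\kappa^2d$. $\square$

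**Remark 3.5.** The dimension in Theorem 3.4 grows very rapidly with $\kappa$, and the constants have not been optimized. The steep term (12) uses the additive allowance in (7). If systems are classified only by their Lipschitz constant $L$, Theorems 3.1 and 3.4 place the dimension-free worst-case loss between the orders $(L/\lambda)^{1/4}$ and $(L/\lambda)^{1/2}$. We do not close that gap.

#### 2) Fixed-dimensional case

A bounded loss is impossible even when the dimension is fixed.

**Theorem 3.6.** *For every $K\ge2$ there are a field $f$ on $\mathbb R^5$ and a compact convex forward invariant set $\mathcal C$ such that $f$ is $(\lambda,r)$-practically contractive, $f$ is $L$-Lipschitz on $\mathcal D$ with $\log(L/\lambda)=O(K^2\log K)$, and every contractive model has $R\ge Kr/360$.*

The system repeatedly wraps a circle twice around a circle of slightly more than half its radius. Each wrapping is carried out by rotating from one copy of the plane into another. This way of turning a nonexpansive map into a motion is known from [18] and is also used in [12].

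*Proof.* Let $q(z)=z^2/(2|z|)$, with $q(0)=0$. Take two points with moduli $\rho',\rho''\le\rho$ and angle $\vartheta$ between them. Their squared distance is $d^2=X+Z$, where $X=(\rho'-\rho'')^2$ and $Z=4\rho'\rho''\sin^2(\vartheta/2)$. Since $X\le\rho^2$,
$$|\Delta q|^2=\frac X4+Z\cos^2\frac\vartheta2\le d^2-\frac{X^2+Z^2}{4\rho^2}\le d^2-\frac{d^4}{8\rho^2}.$$
Thus $|\Delta q|\le d-d^3/(16\rho^2)$.

Put $\eta=(208K)^{-2}$ and $G_\rho=(1+\eta)\,q\circ\operatorname{sat}_\rho$. Maximizing $\eta d-d^3/(16\rho^2)$ over $d$ gives
$$|\Delta G_\rho|\le|\Delta z|+2\rho\eta^{3/2}. \tag{17}$$

Let $\tan\theta_0=\mu=\eta/32$. For $\theta\in[\theta_0,\frac\pi2-\theta_0]$, consider on $\mathbb C^2$ the equations
$$\frac{dz}{d\theta}=-z\tan\theta,\qquad\frac{dw}{d\theta}=-w\cot\theta+2G_{\rho\cos\theta/\cos\theta_0}(z). \tag{18}$$
Here $z$ is proportional to $\cos\theta$, and $G_{t\rho}(tz)=tG_\rho(z)$ for $t>0$. Integrating the equation for $w\sin\theta$ gives the end map
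$$(z,w)\longmapsto\big(\mu z,\ \mu w+(1-\mu^2)G_\rho(z)\big). \tag{19}$$
We have $2|\Delta z||\Delta w|\le|\Delta z|^2\tan\theta+|\Delta w|^2\cot\theta$. Together with (17), this bounds the incremental inner product of the field (18) by $4\rho\eta^{3/2}|\Delta w|$.

Let $J$ be the least integer with $(1+\eta/2)^J>K$, and put
$$\rho_j=\Big(\frac{1+\eta/2}2\Big)^j,\qquad\tau_j=13\rho_j\eta^{3/2}.$$
For $j=0,\dots,J-1$, run (18) with $\rho=\rho_j$ during a time interval of length $\tau_j$. Use a tent-shaped speed $\dot\theta$, so that $\dot\theta\le\pi/\tau_j$. Exchange the roles of $z$ and $w$ after each stage. The total time is less than one, and we set $h=0$ at all other times.

The resulting field $h$ is locally Lipschitz and satisfies (9). Its Lipschitz constant in $y$ is $O(2^J\eta^{-5/2})$, and $J=O(K^2\log K)$.

Suppose that $h$ has an $(M,E)$-flow on $\mathbb B$ with $ME\le K$. By (9), during stage $j$ a trajectory of this flow departs from the exact solution with the same initial point by at most
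$$(1+E)\tau_j\le2K\tau_j=\eta\rho_j/8.$$
Suppose that it starts the stage in
$$\mathcal A_j=\{\rho_j\le|z|\le2\rho_j,\ |w|\le\rho_j\}.$$
By (19), it ends within $4\mu\rho_j+\eta\rho_j/8=\eta\rho_j/4$ of the point
$$\Big(0,\ \tfrac12(1+\eta)\rho_j\,z^2/|z|^2\Big).$$
After the exchange of roles, it therefore lies in $\mathcal A_{j+1}$. The error is smaller than the modulus of the second component above. So the winding number about zero of the active coordinate of any loop in $\mathcal A_j$ doubles.

The unit circle in $\{w=0\}$ is thus carried to a loop that winds $2^J$ times at distance at least $\rho_J$ from zero. Its length is at least $2\pi2^J\rho_J>2\pi K$. This contradicts $M\le K$, and Lemma 3.3 completes the proof. $\square$

### B. Neural network based controller design

We now return to (1). Let $\nu=n-\operatorname{rank}g$ be the number of unactuated directions. The same controller is applied to the plant and to the model, so the closed-loop model error is still $\epsilon$.

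#### 1) Achievable radius

**Theorem 3.7.** *Suppose that some continuous feedback $u_0$ makes $f+gu_0$ $(\lambda,r)$-practically contractive. Then there are a softplus NODE (3) and a controller (4) that satisfy (5) with $P=pI$ and have:*

1. *$R\le r+\delta$, for any prescribed $\delta>0$, if $\nu\le1$;*
2. *$R\le7\sqrt\kappa\,r$, for any $\nu$, if $f+gu_0$ has stiffness at most $\kappa$.*

*Proof.* Let $V=\ker g^\top$, let $\Pi$ be the orthogonal projection onto $V$, and write $x=v+y$ with $v\in V$ and $y\in V^\perp$. For $\Delta x\in V$, the feedback contributes nothing to (6) or (7). So $v\mapsto\Pi f(v+y)$ satisfies the assumed inequalities on each slice of $\mathcal D$.

Suppose that $\nu\ge1$. For each $y_0\in(I-\Pi)\mathcal C$, apply Lemma 2.4 to this map on
$$\{v\in V:v+y_0\in\mathcal C+\tfrac r4\mathbb B\},$$
and call the result $F_{y_0}$. By uniform continuity, $F_{y_0}(v)$ also approximates $\Pi f(v+y)$ for $v+y\in\mathcal C$ and $y$ near $y_0$, with an arbitrarily small increase in the error.

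Combine finitely many of these fields by a smooth partition of unity in $y$. Add a smooth $V^\perp$-valued approximation of $(I-\Pi)f$. The partition does not depend on $v$, so the rate along $V$ is preserved. Lemma 2.5 now applies.

As the tolerances tend to zero, the bound on $R$ tends to $r$ in the scalar case of Lemma 2.4, and to $\frac{27}4\sqrt\kappa\,r$ in the general case. If $\nu=0$, Lemma 2.5 applies to every smooth approximation of $f$, and $R$ can be made arbitrarily small. $\square$

#### 2) Two or more unactuated directions

For constant metrics, the second bound of Theorem 3.7 has the optimal order for every $g$ with $\nu\ge2$, even among Lipschitz systems. This includes planar autonomous systems and non-Euclidean norms. The proof tests the model along a weighted curve, in the spirit of the stress arguments for expansive motions in [19].

**Theorem 3.8.** *Let $\nu\ge2$, $\kappa\ge81$, $\mathcal C=\mathbb B$, $\lambda=9/\kappa$ and $r=9/\sqrt\kappa$. There is a $\lambda\kappa$-Lipschitz, $(\lambda,r)$-practically contractive drift $f$ with the following property. Let $F$ and $u$ be $C^1$, and let $N$ be a norm with $|v|\le N(v)\le c|v|$. If the $N$-matrix measure of $D(F+gu)$ is at most $-\alpha<0$ on $\mathcal C$, then $\epsilon=\max_{\mathcal C}|f-F|$ satisfies*
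$$\frac{2c\epsilon}\alpha\ge\frac{\sqrt\kappa\,r}{54}.$$

*Proof.* Choose orthonormal coordinates $x=(z,y)\in\mathbb C\times\mathbb R^{n-2}$ in which the $z$-component of $g$ vanishes. Define
$$f(z,y)=\big(z(-1+i\omega(\arg z)),\,-y\big),\qquad\omega(\theta)=\pi+|\theta|\quad(|\theta|\le\pi).$$
This field is Lipschitz with constant $2\pi+2<9=\lambda\kappa$.

Take two points of $2\mathbb B\supseteq\mathcal D$. Let $\vartheta\in[0,\pi]$ be the angle between their $z$-components, and put $Z=4|z||z'|\sin^2(\vartheta/2)$. Then $Z\le d^2\le16$. Using $|\Delta\omega|\le\vartheta$ and $t\cot t\le1-\frac13\sin^2t$, we obtain
$$\langle\Delta f,\Delta x\rangle\le-d^2+|z||z'|\vartheta\sin\vartheta\le-(d^2-Z)-\frac{Z^2}{48}\le-\frac{d^4}{48}.$$
Since $\lambda d-d^3/48\le\frac83\lambda^{3/2}\le\lambda r$, condition (6) holds.

Let $\bar N(z)=\min_yN(z,y)$. For $\theta\in[0,\pi]$, choose a subgradient $\xi(\theta)$ of $\bar N$ at $ie^{i\theta}$, with $\xi(\pi)=-\xi(0)$. It moves monotonically along half the boundary of the dual unit ball, which is contained in $c\mathbb B$. So $|\xi|\le c$, and the total variation of $\xi$ is at most $\pi c$.

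Choose a Lipschitz curve $\Gamma(\theta)=(\rho e^{i\theta},y(\theta))$ with $y(0)=0$ and $N(\Gamma')=\rho\bar N(ie^{i\theta})$. To do so, integrate the minimizer of least Euclidean norm in the definition of $\bar N$, which is bounded and measurable. Scale $\Gamma$ to have Euclidean length one. Then $(\pi\rho)^2+(\int|y'|)^2\le1$, so $\Gamma$ lies in $\mathcal C$.

The vector $(\xi,0)$ is a subgradient of $N$ at $\Gamma'$, and it annihilates $g$. The bound on the matrix measure therefore gives, almost everywhere,
$$\langle\xi,(F_z\circ\Gamma)'\rangle\le-\alpha N(\Gamma')\le-\alpha|\Gamma'|.$$
On the other hand, $(f_z\circ\Gamma)'=-\rho\omega e^{i\theta}$. Hence
$$\int_0^\pi\frac{\langle\xi,(f_z\circ\Gamma)'\rangle}\omega\,d\theta=\rho\int_0^\pi\frac d{d\theta}\bar N(ie^{i\theta})\,d\theta=0.$$
Subtract the two relations, use $\pi\le\omega\le2\pi$, and integrate by parts:
$$\frac\alpha{2\pi}\le\int_0^\pi\Big\langle\frac\xi\omega,\big((f_z-F_z)\circ\Gamma\big)'\Big\rangle d\theta\le\epsilon\Big(\frac c\pi+\frac c{2\pi}+\operatorname{Var}\frac\xi\omega\Big)\le\frac{(2+\pi)c\epsilon}\pi.$$
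Thus $2c\epsilon/\alpha\ge1/(2+\pi)\ge1/6=\sqrt\kappa\,r/54$. $\square$

**Remark 3.9.** The lower bounds concern the radius obtained from a uniform error and uniform contraction constants on the given set $\mathcal C$, as in [2]. They do not cover arguments that restrict the state to a smaller set or weight the error by position. The upper bounds assert that suitable networks exist. They make no claim about network size or training.

## IV. Illustrative examples

The two examples use the same polynomial drift, first without an input and then with one.

**Example 4.1.** On $\mathcal C=3\mathbb B$, consider
$$\dot x_1=-\tfrac13x_1^3-2x_2,\qquad\dot x_2=2x_1+x_1^2-x_2. \tag{20}$$
With $m=(x_1+x_1')/2$, a direct calculation gives
$$\langle\Delta f,\Delta x\rangle=-(\Delta x_2-m\Delta x_1)^2-\tfrac1{12}(\Delta x_1)^4.$$
This is negative whenever $x\ne x'$. So all trajectories converge to the origin. By compactness, (6) holds for every $r>0$ with some $\lambda>0$.

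Nevertheless, no constant quadratic metric certifies a small radius. Let $\Gamma(s)=(s,s^2/2)$. For every $P=[p_{ij}]>0$,
$$\Gamma'^\top P\,(f\circ\Gamma)'=(s+2)\big[p_{12}(1-s^2)+(p_{22}-p_{11})s\big].$$
The pair $(1-s^2,s)$ takes all four sign patterns on the four unit intervals that make up $[-2,2]$. So the expression is nonnegative on one of them.

The corresponding arc has $P$-length at least $\sqrt{\underline p}$, and $f$ does not shorten it. A model that contracts in $P$ shortens it at relative rate at least $\gamma/2$. The $P$-unit tangent of the arc turns by less than $\pi$, so integration by parts gives $\frac\gamma2\sqrt{\underline p}\le(2+\pi)\sqrt{\overline p}\,\epsilon$. Every NODE satisfying (5) therefore has
$$R\ge\frac2{2+\pi}>0.38,$$
whatever its width, depth or training data.

**Example 4.2.** Add an input to the second equation of (20), so that $g=(0,1)^\top$ and $\nu=1$. Theorem 3.7 applies with $u_0=0$ and any $r>0$. A softplus NODE and a controller (4) can now certify an arbitrarily small radius. The pendulum and the wheeled vehicle studied in [2] also have $\nu=1$.

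## V. Conclusion

This paper has examined how much is lost when an unknown system is certified through a contractive model. Under the practical contraction and stiffness conditions (6) and (7), the optimal dimension-free loss has order $\sqrt\kappa$. Softplus NODEs with the incremental sector LMI attain this order, and no class of contractive models on the same state space improves it. The loss is unbounded already in dimension five. For feedback certified in a constant metric, the worst-case loss has order $\sqrt\kappa$ when at least two directions are unactuated, and there is no loss otherwise.

Two quantitative questions remain open for arbitrary contractive models. One is the exponent in terms of the Lipschitz constant alone, which lies between $1/4$ and $1/2$. The other is the worst-case loss in dimension five, which lies between the orders $\sqrt{\log\kappa/\log\log\kappa}$ and $\sqrt\kappa$.
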